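# Iterated Common Neighbors Remove Dense Noise from Hyperbolic Networks up to the Information-Theoretic Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spurious edges in a network are commonly detected by counting common neighbors. We ask how much noise any method can remove from a scale-free network, and answer this for hyperbolic random graphs with $n$ vertices, power-law exponent $\beta\in(2,3)$, and at most polylogarithmic average degree $k$. Every vertex pair receives a noise edge with probability $p$, where $p$ ranges from $n^{-o(1)}$ to any constant below $1$. We prove that the fraction of true edges that can be separated from the noise is asymptotically
$$\min\left\{1,\ \left(\frac{\beta-2}{\beta-1}\cdot\frac{k\ln(1/p)}{\ln n}\right)^{2(\beta-2)/(3-\beta)}\right\}.$$
No estimator exceeds this fraction, and an algorithm that iterates common-neighbor computations attains it in time almost linear in the input size. In particular, logarithmic degree suffices to recover nearly the whole network when half of all pairs are noise edges. For $\beta>3$, we show that low-degree polynomials fail at this noise level for every polylogarithmic degree.

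**Keywords:** Noise · Hyperbolic random graphs · Recovery thresholds.

## 1 Introduction

Measured networks contain edges that do not belong to the structure under study. Since true edges tend to be local, one can try to recognize them by the number of common neighbors (CN) of their endpoints. Cohen, Fischbeck, Friedrich, and Krejca [4] test this idea on *mixed graphs*, the unions of a structured base graph and an Erdős–Rényi overlay. They compute expected CN scores for random geometric base graphs and run experiments with up to five noise edges per base edge. On hyperbolic random graphs [8], they observe that heterogeneous degrees lower the accuracy. They ask for an analysis of such richer models and of the roles of degree distribution and density.

Existing guarantees for efficient denoising mostly concern base graphs without hubs. Parthasarathy, Sivakoff, Tian, and Wang [15] show that a Jaccard filter approximately restores the metric of a perturbed proximity graph. For a random geometric graph on a circle in noise of constant density, Mao, Wein, and Zhang [11] show that low-degree polynomials need base degree $n^{1/2-o(1)}$. This is the barrier familiar from the planted clique problem.

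Much more is possible without a time limit. Ding, Wu, Xu, and Yang [5] obtain sharp thresholds for ring lattices by maximum likelihood, and Hou and Liu [7] extend this to uniformly sparse families. Building on Mossel et al. [13], Lee, Pernice, Rajaraman, and Zadik [10] describe the recoverable part of a planted graph through its density layers, provided its average degree is superlogarithmic. These works give no efficient algorithm for hyperbolic base graphs, and the transition studied here occurs at logarithmic degree or below.

**Contribution.** We determine how much of a hyperbolic random graph can be separated from a dense overlay, including the leading constant, and we attain this optimum in almost linear time. To our knowledge, neither the threshold nor an efficient algorithm for constant noise density and polylogarithmic degree was known.

**Setting.** The algorithm sees only the mixed graph and the parameters $\beta,k,p$. It receives no coordinates and no labeled edges. The overlay has $n^{1-o(1)}$ times as many edges as the base graph.

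**Methodology.** The largest hubs stand out by degree. From them, we use CN scores to zoom in on a region of polylogarithmic size. We then grow this region toward smaller degrees, which yields a list of $n^{1+o(1)}$ candidate neighborhoods. Last, vertices held out from the construction select candidates from the list. The list is short enough that about $\log_{1/p}n$ edges certify a choice, and this gives the optimal constant.

Several ingredients have precedents. Working downward from hubs is used in hyperbolic embedding [2, 14] and graph matching [3]. Degree thresholds [9], common neighborhoods of guessed sets [1], and sample splitting [12] are classical for planted problems. Our statistical lower bound is a variant of the planting argument in [10, 13], and our low-degree bound uses the method of [11, 16].

**Results.** Let $K=\log_{1/p}n$. Up to a negligible fraction, an edge is recoverable if (Theorem 1) and only if (Theorem 2) both endpoints have, in expectation, at least $K$ neighbors closer to the center of the hyperbolic disk. For example, for $\beta=2.5$ and $p=1/2$, the recoverable fraction is $\min\{1,(k/(3\log_2n))^2\}$. For $\beta>3$, low-degree polynomials do essentially no better than a constant (Theorem 3).

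**Conclusion.** Heterogeneity hurts the plain CN metric in the experiments of [4], but under heavy noise it is a resource. For $2<\beta<3$, the hubs close the gap between efficient and optimal denoising.

## 2 Preliminaries

We write *w.h.p.* for probability $1-o(1)$ and *polylog* for $(\ln n)^{O(1)}$. Every vertex counts as its own neighbor, although loops are not counted as edges. We write $\Gamma(v)$ for the neighborhood of $v$ in the mixed graph, and $\Lambda(S)=\bigcap_{v\in S}\Gamma(v)$ for the common neighborhood of a set $S$.

### 2.1 Setting

The mixed graph is $G=(V,E)$ with $|V|=n$ and $E=E_b\cup E_o$. The base edges $E_b$ and the overlay edges $E_o$ are independent. An *estimator* is any possibly randomized map from $G$ to a set $\hat E$ of vertex pairs. Its *precision* is $|\hat E\cap E_b|/|\hat E|$.

### 2.2 Random-Graph Models

**Overlay Graph.** Each pair belongs to $E_o$ independently with probability $p$. We assume that $p\le p_0$ for a constant $p_0<1$ and that
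$$K:=\frac{\ln n}{\ln(1/p)}\to\infty .$$
Thus $p^K=1/n$ and $K=O(\ln n)$.

**Base Graph.** Fix $\beta>2$ and let $1\le k\le\text{polylog}$. Put
$$\gamma=\frac1{\beta-1},\qquad \lambda=\frac{k(1-\gamma)^2}{2},\qquad R=2\ln\frac n{\pi\lambda}.$$
Each vertex $v$ independently draws a uniform *position* $x_v$ on the circle of length $1$ and a uniform *level* $s_v\in[0,1]$. It is placed in the hyperbolic plane at angle $2\pi x_v$ and at the radius $R_v$ given by
$$\cosh\frac{R_v}{2\gamma}-1=s_v\Big(\cosh\frac R{2\gamma}-1\Big).$$
Base edges join vertices at hyperbolic distance at most $R$. This is the standard model [6, 8], with average degree $(1+o(1))k$. Small levels correspond to large degrees. The *upper neighbors* of $v$ are its base neighbors of smaller level. We write $|x-y|$ for distance on the circle.

W.h.p., all levels are at least $1/(n\ln n)$. We condition on this event throughout, which keeps the vertices independent. Except in Theorem 3, we assume $2<\beta<3$, that is, $1/2<\gamma<1$.

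## 3 Theoretical Results

We first collect geometric estimates, then describe the algorithm, and then state the theorems. All proofs are in Appendix A.

### 3.1 Geometry of the Base Graph

Define
$$r(s,t)=\frac\lambda n(st)^{-\gamma},\qquad d(s)=2n\int_0^s r(s,t)\,dt=(1-\gamma)k\,s^{1-2\gamma}.$$
Note that $ns\,r(s,s)=\Theta(d(s))$.

**Lemma 1.** *There are a function $a$ and a constant $c_0>0$ such that $u,v$ are base neighbors if and only if $|x_u-x_v|\le a(s_u,s_v)$. Uniformly in both arguments,*
$$\min\{1/2,(1-o(1))r\}\le a\le2r\qquad\text{and}\qquad a=\big(1\pm O(n^{-c_0}+r)\big)r .$$

Integration gives the following facts, which we use freely. Given the coordinates of $u$, another vertex is a base neighbor of $u$ with probability
$$(1+o(1))(1-\gamma)k\,s_u^{-\gamma}/n. \tag{1}$$
If $s_u\ge1/\text{polylog}$, the number of upper neighbors of $u$ is binomial with mean $(1+o(1))d(s_u)$. W.h.p., all such vertices have polylogarithmic base degree.

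**Lemma 2.** *Let $1/\text{polylog}\le\sigma\le1$. W.h.p., there are $(1+o(1))\frac{kn}2\sigma^{2-2\gamma}$ base edges whose endpoints both have level at most $\sigma$.*

The critical level is the largest $s\le 1$ with $d(s)\ge K$, namely
$$s^*=\min\Big\{1,\big((1-\gamma)k/K\big)^{1/(2\gamma-1)}\Big\}.$$
Let $E^*$ be the set of base edges with both levels at most $s^*$, and let $m^*=\frac{kn}2(s^*)^{2-2\gamma}$. Then $m^*\ge n/\text{polylog}$, and $|E^*|=(1+o(1))m^*$ w.h.p.

### 3.2 The Algorithm

**Parameters.** Let $g=1-\frac1{2\gamma}\in(0,\frac12)$, $\delta=\min\{g,\frac12-g\}/100$, and $\kappa=\min\{c_0,\delta(1-\gamma)\}/10$. Set $\sigma_0=n^{-1/(2\gamma)-\delta}$, and define $\sigma_1$ by $r(\sigma_0,\sigma_1)=1$. For $j\ge1$, set
$$d_j=d(\sigma_j),\qquad \eta_j=d_j^{-\kappa},\qquad \sigma_{j+1}=\sigma_j\eta_j^{-1/\gamma}.$$
Then $d_{j+1}=d_j^{1-\kappa(2\gamma-1)/\gamma}$. Let $J=O(\ln\ln n)$ be the last index with $d_J\ge(\ln n)^\psi$. The constant $\psi$ is so large that $\eta_J\le(\ln n)^{-3}$ and $\sigma_{J+1}\le s^*/\ln n$. Both $d_J$ and $1/\sigma_{J+1}$ are polylogarithmic.

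Fix a small accuracy $\varepsilon>0$ and let $\varepsilon'=(2\gamma-1)\varepsilon$. Choose a constant $\theta\le\varepsilon'/100$ such that $1/\theta$ is an integer and
$$2\theta\ln\frac e{2\theta}\le\frac{\varepsilon'}8\ln\frac1{p_0}. \tag{2}$$
Let $\omega=\theta^{1/(1-\gamma)}$ and $\xi=\theta\omega^\gamma/4$, and choose a constant $M\ge2$ with
$$M(1+\xi)^{-2\gamma}+\theta+\omega^{-\gamma}\le M. \tag{3}$$
Let $\tau_i=\sigma_{J+1}(1+\xi)^i$ and $D_i=d(\tau_i)$. Let $I=O(\ln\ln n)$ be the last index with $\tau_I\le(1-\varepsilon)s^*$. Then
$$D_i\ge(1+\varepsilon')K\qquad\text{for all }i\le I. \tag{4}$$
Finally, let
$$f=\frac1{\ln n},\qquad \ell=\lceil\ln^2n\rceil,\qquad N=e^{(\ln\ln n)^2},\qquad q=\Big\lceil\frac{\ln N}{\ln(1/p)}\Big\rceil=o(K).$$

**Splitting.** Distribute the vertices independently and uniformly among $1/\theta$ folds. The remaining steps are performed for each fold $F$. Split the vertices outside $F$ independently into groups $V_0,\dots,V_J$, each of overall probability $f$, and a remainder $W=V_{J+1}$ of overall probability $1-\theta-o(1)$.

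**Zooming.** Let $\bar Y_{uz}=\mathbf 1[z\notin\Gamma(u)]/(1-p)$. For a set $U$ and distinct $u,v\in U$, let
$$h_U(u,v)=\sum_{z\in U\setminus\{u,v\}}\big(\bar Y_{uz}+\bar Y_{vz}-2\bar Y_{uz}\bar Y_{vz}\big),$$
and let $h_U(u,u)=0$. This is a negative multiple of the CN score in $G[U]$, corrected for $|U|$ and the two degrees.

Let $S_0$ consist of the vertices $u\in V_0$ with
$$|\Gamma(u)\cap V_0|\ge p|V_0|+(1-p)(1-\gamma)fk\sigma_0^{-\gamma},$$
and let $U_1=\Lambda(S_0)\cap V_1$. A *trial* performs the following steps for $j=1,\dots,J$. It aborts if $|U_j|\notin[\ell,\sqrt n]$.

1. Pick $u$ uniformly from $U_j$.
2. Pick $u'$ uniformly from $\{v\in U_j: h_{U_j}(u,v)\le fd_j\eta_j\ln n\}$.
3. For each $w\in\{u,u'\}$, take the $\ell$ vertices $v\in U_j$ with the smallest values $h_{U_j}(w,v)$, breaking ties by index. These two sets are the *halves* of their union $S_j$.
4. Set $U_{j+1}=\Lambda(S_j)\cap V_{j+1}$.

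Run $\lceil n(\ln n)^{3J+1}\rceil$ independent trials.

**Growing.** For each completed trial, set $U^{(0)}=U_{J+1}$ and enumerate all *branches* of the following process. In round $i=0,\dots,I$, choose at most $3M/\theta$ sets $Q\subseteq U^{(i)}$ of size $2q$. For each of them, form $T_Q=\Lambda(Q)\cap U^{(i)}$. Then set
$$U^{(i+1)}=U^{(i)}\cup\{w\in W:|T_Q\setminus\Gamma(w)|\le2\theta D_i\text{ for a chosen }Q\}.$$
A branch is abandoned as soon as $|U^{(i)}|>N$. Let $\mathcal T$ be the list of all sets $T_Q$ encountered that have size at least $(1+\varepsilon'/2)K$. We call them *templates*. They depend only on $G-F$ and the random choices of the algorithm.

**Matching.** For each $v\in F$, start with $\hat\Gamma(v)=\emptyset$ and scan $\mathcal T$. Whenever $T\subseteq\Gamma(v)$ and $|T\setminus\hat\Gamma(v)|\ge\theta K$, add all of $T$ to $\hat\Gamma(v)$. If $|\hat\Gamma(v)|\le N$ at the end, add the pairs $\{v,z\}$ with $z\in\hat\Gamma(v)$ to the output $\hat E$.

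### 3.3 The Recoverable Edges

The algorithm finds nearly all of $E^*$ and admits almost no noise.

**Theorem 1.** *Let $2<\beta<3$ and fix a small $\varepsilon>0$. The algorithm runs in time $n^{2+o(1)}$, and w.h.p.*
$$|E^*\setminus\hat E|\le O(\varepsilon)\,m^*\qquad\text{and}\qquad|\hat E\setminus E_b|\le\varepsilon|\hat E|,$$
*where the implied constant depends only on $\beta$.*

Since $G$ has $n^{2-o(1)}$ edges w.h.p., this running time is almost linear. The base edges outside $E^*$ cannot be found in any amount of time.

**Theorem 2.** *Let $2<\beta<3$. For every estimator and every constant $\varepsilon>0$, w.h.p.*
$$|\hat E\cap(E_b\setminus E^*)|\le\varepsilon\sqrt{m^*|\hat E|}.$$

If the precision is at least a constant $c>0$, the number $m'$ of base edges found therefore satisfies $m'\le(1+o(1))m^*+\varepsilon\sqrt{m^*m'/c}$. As $\varepsilon$ is arbitrary, $m'\le(1+o(1))m^*$. Dividing $m^*$ by $kn/2$ gives the following.

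**Corollary 1.** *Let $2<\beta<3$ and*
$$\varphi=\min\left\{1,\left(\frac{\beta-2}{\beta-1}\cdot\frac kK\right)^{2(\beta-2)/(3-\beta)}\right\}.$$
*For every constant $\varepsilon>0$, a fraction $(1-\varepsilon)\varphi$ of the base edges can w.h.p. be found with precision at least $1-\varepsilon$ in time $n^{2+o(1)}$. Every estimator has probability $o(1)$ of finding a fraction $(1+\varepsilon)\varphi$ with precision at least $\varepsilon$.*

The algorithm starts from base degrees well above $\sqrt n$, and these disappear when $\beta>3$. The last theorem is evidence that the problem itself changes there.

**Theorem 3.** *Let $\beta>3$, $p\in(0,1)$, and $c>0$ be constants, and let $1\le D\le(\ln n)^{2-c}$. For a pair $e$, let $\mu=\Pr[e\in E_b]=\Theta(k/n)$. Every polynomial $\Phi$ of degree at most $D$ in the edge indicators of $G$ satisfies*
$$\mathbb E\big[(\Phi-\mathbf 1[e\in E_b])^2\big]\ge\mu-O(\mu^2).$$

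The best constant already achieves $\mu-\mu^2$. Theorem 3 covers the CN score and other counts of small subgraphs. It is not a lower bound for all efficient algorithms, and our adaptive algorithm is not given by such a polynomial.

## 4 Conclusion

For hyperbolic random graphs with $2<\beta<3$, the effects of density, degree distribution, and noise on denoising are captured by one formula, and common-neighbor computations attain it.

The result is asymptotic. The $n^{o(1)}$ factor in the running time is large, so a practical version needs further work. We also leave open the exact curve for $p=n^{-\alpha}$ with fixed $\alpha>0$, the case of positive temperature, and the boundary case $\beta=3$.

## A Proofs and Additional Details

### Additional Lemmas

The next three lemmas show that $\mathcal T$ contains a good template for a typical vertex. Fix a fold $F$ and a target position $x$. Conditioning on one vertex lying in $F$ with prescribed coordinates only replaces $n$ independent vertices by $n-1$, and affects none of the estimates.

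Put $r_j=r(\sigma_j,\sigma_j)$, $\rho_j=r(\sigma_{j-1},\sigma_j)$, and $n_j=fn\sigma_j\rho_j$. The definitions give
$$n\sigma_1=n^{g+\delta+o(1)},\qquad d_1=n^{g-(2\gamma-1)\delta+o(1)},\qquad r_1=n^{-2\gamma\delta+o(1)},\qquad n_{j+1}=O(d_j^{1+\kappa}).$$
Hence $\rho_1=1$ and, for $1\le j\le J$,
$$\rho_{j+1}=\eta_jr_j,\quad r_j\le n^{-\delta},\quad r_j=o(\rho_j),\quad n_j\le\min\{d_j^{1.1},n^{1/2-\delta}\},\quad fd_j\eta_j^4\ge d_j^{0.99}. \tag{5}$$

Let $C=320^2$. We call $U_j$ *on target* if

- **(T1)** it contains every $z\in V_j$ with $s_z\le\sigma_j$ and $|x_z-x|\le\rho_j/4$, and
- **(T2)** each of its members $z$ satisfies $s_z\le C\sigma_j$ and $|x_z-x|\le C\,r(\sigma_{j-1},s_z)$.

The following events hold w.h.p., simultaneously for all possible picks in a trial.

**(E1)** *$S_0$ contains all vertices of $V_0$ of level at most $\sigma_0/2$, and none of level above $2\sigma_0$.* By (1) and Hoeffding's inequality, all $u\in V_0$ satisfy
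$$|\Gamma(u)\cap V_0|=p|V_0|+(1+o(1))(1-p)(1-\gamma)fks_u^{-\gamma}\pm O(\sqrt n\ln n),$$
whereas $fk\sigma_0^{-\gamma}\ge n^{1/2+\gamma\delta-o(1)}$. Moreover, $fn\sigma_0=n^{\Omega(1)}$. We can thus select, using only the coordinates, two $\ell$-subsets of $V_0$ with levels in $[\sigma_0/4,\sigma_0/2]$ that are at distance at least $1/4$ from each other. We call them the halves of $S_0$.

**(E2)** *For $0\le j\le J$, every vertex of $U_{j+1}$ has a base neighbor in each half of $S_j$.*

**(E3)** *For $1\le j\le J$ and $u,v\in U_j$, the value $h_{U_j}(u,v)$ is within $\sqrt{|U_j|}\ln n$ of the number of $z\in U_j\setminus\{u,v\}$ that are base neighbors of exactly one of $u,v$.*

To verify (E2) and (E3), fix the coordinates, the groups, and one of the at most $n^{2J}$ sequences of picks. The halves of $S_j$ do not depend on edges incident to $V_{j+1}$, so (E2) fails with probability $O(Jnp^\ell)$. The set $U_j$ does not depend on edges inside $V_j$. Given $U_j$, the summands of $h_{U_j}(u,v)$ are independent and bounded, and their means are the indicators counted in (E3). Hoeffding's inequality applies. Both failure probabilities are $e^{-\Omega(\ln^2n)}$, which permits a union bound over the sequences.

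**(E4)** *Each region of coordinates used in Lemmas 3 and 4 contains between $\mu/2-\ln^2n$ and $2\mu+\ln^2n$ vertices of $V_j$, where $\mu$ is the expected number.* There are polynomially many such regions, each determined by $x$, $j$, and the coordinates of at most two vertices. The claim follows from Chernoff's bound.

By (E4) and (5), a set $U_j$ with $j\le J$ that is on target has size $\Theta(n_j)$ and causes no abort. We first show that within such a set, $h$ measures geometric distance.

**Lemma 3.** *Assume (E1)–(E4). Let $1\le j\le J$, let $U_j$ be on target, and let $u\in U_j$ satisfy $s_u\in[\sigma_j/4,\sigma_j]$ and $|x_u-x|\le r_j$. For $v\in U_j$, put*
$$\Delta=\Delta(u,v)=|\ln(s_v/s_u)|+|x_u-x_v|/r_j .$$
*Then $h_{U_j}(u,v)/(fd_j)\ge\Omega(\min\{1,\Delta\})-O(\eta_j^3)$. If $\Delta\le1$, then also $h_{U_j}(u,v)/(fd_j)\le O(\Delta+\eta_j^3)$.*

*Proof.* Write $\sigma=\sigma_j$ and $\eta=\eta_j$. By (5), the additive errors in (E3) and (E4) are $O(\eta^3fd_j)$. It thus suffices to estimate expected numbers of vertices adjacent to exactly one of $u,v$ in the base graph.

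At level $t$, the base neighbors of $u$ and $v$ occupy arcs $A_u$ and $A_v$ of half-lengths $a(s_u,t)$ and $a(s_v,t)$. Let $t_0=\eta^{3/(1-\gamma)}\sigma$. Lemma 1, the bound $r_j\le n^{-\delta}$, and the choice of $\kappa$ give
$$a(s,t)=(1\pm O(\eta^3))\,r(s,t)\qquad\text{for }s=\Theta(\sigma),\ t\ge t_0. \tag{6}$$

**Upper bound.** By (T2), only levels $t\le C\sigma$ matter. Levels below $t_0$ contribute $O(\eta^3fd_j)$, because $a\le2r$. At the other levels, the symmetric difference of the arcs has length at most
$$2|x_u-x_v|+2|a(s_u,t)-a(s_v,t)|=O\big((\Delta+\eta^3)\,r(\sigma,t)\big).$$
Integrating against $fn\,dt$ gives the claim.

**Lower bound.** Consider $t\in[\sigma/2,\sigma]$ and the arc $A$ of half-length $\rho_j/4$ around $x$. By (T1), all vertices of $V_j$ with such coordinates belong to $U_j$. The arc $A_u$ has length $\Theta(r_j)$ and lies within distance $o(\rho_j)$ of $x$.

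If $A_v$ misses $A_u$ or is not contained in $A$, their symmetric difference has length $\Omega(r_j)$ inside $A$. Otherwise, its length is
$$2\max\{|x_u-x_v|,\ |a(s_u,t)-a(s_v,t)|\}.$$
If $s_v/s_u\notin[1/9,9]$, this is $\Omega(r_j)$ by Lemma 1. If $s_v/s_u\in[1/9,9]$, it is at least $r_j(\Omega(\Delta)-O(\eta^3))$ by (6). Integrating over $t$ and using $n\sigma r_j=\Theta(d_j)$ finishes the proof. ∎

**Lemma 4.** *W.h.p., some trial ends with a set $U_{J+1}$ that is on target.*

*Proof.* Assume (E1)–(E4). Call $S_j$ *well placed* if its halves have levels in $[\sigma_j/4,\sigma_j]$, lie within distance $\rho_{j+1}/2$ of $x$, and are at distance at least $\rho_{j+1}/20$ from each other. The set $S_0$ is well placed.

**If $S_j$ is well placed, then $U_{j+1}$ is on target.** Consider a vertex as in (T1) for index $j+1$. For $j\ge1$, it is within distance $3\rho_{j+1}/4$ of every member of $S_j$, while the corresponding value of $r$ is at least $\rho_{j+1}$. It is therefore a base neighbor of all of $S_j$. For $j=0$, the same follows from $r(2\sigma_0,\sigma_1)=2^{-\gamma}>1/2$.

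For (T2), let $z\in U_{j+1}$. By (E2) and Lemma 1, $z$ is within distance $8r(\sigma_j,s_z)$ of both halves. Thus $\rho_{j+1}\le320\,r(\sigma_j,s_z)$. This gives $s_z\le320^{1/\gamma}\sigma_{j+1}\le C\sigma_{j+1}$ and $|x_z-x|\le168\,r(\sigma_j,s_z)$.

**One step of a trial.** Suppose that $U_j$ is on target, and write $\eta=\eta_j$ and $\rho=\rho_{j+1}=\eta r_j$. With probability $\Omega(\rho/\rho_j)$, the first pick satisfies
$$s_u\in[\sigma_j/3,\sigma_j/2]\qquad\text{and}\qquad|x_u-x|\le\rho/10 .$$
By Lemma 3, all vertices eligible for the second pick then have $\Delta(u,\cdot)=O(\eta\ln n)$, so there are $O(fd_j\eta^2\ln^2n)$ of them. They include the $\Omega(fd_j\eta^2)$ vertices $u'\in V_j$ with
$$|\ln(s_{u'}/s_u)|\le\eta\qquad\text{and}\qquad\rho/10\le|x_{u'}-x_u|\le\rho/5 .$$
One of these is picked with probability $\Omega(\ln^{-2}n)$.

In that case, Lemma 3 applies to both $w\in\{u,u'\}$. There are $\Omega(fd_j\eta^4)\ge\ell$ vertices of $U_j$ with $\Delta(w,\cdot)\le\eta^2$. Hence all vertices in the half of $w$ have $h_{U_j}(w,\cdot)\le O(fd_j\eta^2)$, and thus $\Delta(w,\cdot)=O(\eta^2)$. Their levels are $(1+o(1))s_w$ and their distances to $w$ are $o(\rho)$. So $S_j$ is well placed.

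**All steps.** A trial ends on target with probability at least
$$\prod_{j=1}^J\frac{\rho_{j+1}}{\rho_j\ln^3n}=\frac{\rho_{J+1}}{(\ln n)^{3J}}\ge\frac\lambda{n(\ln n)^{3J}} .$$
Since $\lambda=\Omega(1)$, one of the trials succeeds w.h.p. ∎

**Lemma 5.** *Condition on $v\in F$ and on coordinates of $v$ with $s^*/\ln n\le s_v\le(1-2\varepsilon)s^*$. With probability $1-o(1)$, uniformly in these coordinates, some template consists of base neighbors of $v$ and contains all but $O(\theta)d(s_v)$ upper neighbors of $v$.*

*Proof.* Take $x=x_v$, and let $U^{(0)}$ be on target, as provided by Lemma 4. We exhibit a suitable branch. Let $b_i=r(\tau_i,\tau_i)$, and consider the grid
$$\mathcal Y_i=\{x+j\theta b_i:\ j\in\mathbb Z,\ |j|\theta b_i\le Mb_{i+1}+\theta b_i/2\}.$$
It contains $x$ and has at most $3M/\theta$ points.

**Properties of the coordinates.** W.h.p., the following hold for all $0\le i\le I$ and $y\in\mathcal Y_i$.

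(a) Each of the arcs $y+[\theta b_i,2\theta b_i]$ and $y-[\theta b_i,2\theta b_i]$ contains $q$ vertices of $W$ with level in $[\tau_{i-1},\tau_i]$. Fix these two *sides* and call their union $Q(i,y)$.

(b) The set
$$P(i,y)=\{z\in W:\ \omega\tau_i\le s_z\le\tau_i,\ |x_z-y|\le(1-3\theta)r(\tau_i,s_z)\}$$
has at least $(1-6\theta)D_i$ elements. Fix a subset $P'(i,y)$ of size $\lceil(1-6\theta)D_i\rceil$.

(c) At most $2\theta D_i$ vertices $z\in W$ have $s_z<\omega\tau_i$ and $|x_z-y|\le(1+\xi)r(\tau_i,s_z)$.

The expected counts are, respectively, $\Theta(D_i)$, at least $(1-5\theta-o(1))D_i$, and at most $(1+\xi+o(1))\theta D_i$. Since $q=o(K)$, each statement fails with probability $e^{-\Omega(D_i)}$. The $D_i$ form a geometric sequence with minimum at least $K$, so the total failure probability is $o(1)$.

Let $Z$ consist of the vertices of $W$ that satisfy the inequalities in (T2) for $j=J+1$ or have a base neighbor in some $P'(i,y)$. This set does not depend on the overlay, and its size is polylogarithmic w.h.p.

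**Properties of the overlay.** W.h.p., the following also hold for all $i$ and $y$.

(d) Every $w\in W$ with $|P'(i,y)\setminus\Gamma(w)|\le2\theta D_i$ belongs to $Z$.

(e) Every $z\in Z\cap\Lambda(Q(i,y))$ has a base neighbor on each side of $Q(i,y)$.

By (2) and (4), a vertex without base neighbors in $P'(i,y)$ meets the condition in (d) with probability at most
$$\Big(\frac e{2\theta}\Big)^{2\theta D_i}p^{(1-8\theta)D_i}\le p^{(1-\varepsilon'/4)D_i}\le n^{-1-\varepsilon'/2}.$$
A union bound proves (d). Property (e) fails with probability at most $\text{polylog}\cdot p^q\le\text{polylog}/N=o(1)$.

**The branch.** In round $i$, choose the sets $Q(i,y)$ with $y\in\mathcal Y_i$. We prove by induction that
$$\{z\in W:s_z\le\tau_i,\ |x_z-x|\le Mb_i\}\subseteq U^{(i)}\subseteq Z. \tag{7}$$
In particular, the branch is never abandoned. For $i=0$, (7) follows from (T1), (T2), and $b_0=\eta_J\rho_{J+1}$.

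Assume (7) for $i$, and let $Q=Q(i,y)$. By (3), both $Q$ and $P(i,y)$ lie in $U^{(i)}$, so the choice of $Q$ is allowed. Every $z\in P(i,y)$ is within distance $(1-\theta)r(\tau_i,s_z)$ of all of $Q$. Hence
$$P(i,y)\subseteq T_Q. \tag{8}$$
Together with (d), this gives $U^{(i+1)}\subseteq Z$.

By (e), every $z\in T_Q$ has base neighbors on both sides of $Q$. They are within distance
$$(1+o(1))r(\tau_{i-1},s_z)\le(1+\xi)r(\tau_i,s_z)=o(1)$$
of $z$. Using the side farther from $z$, we get
$$|x_z-y|\le(1+\xi)r(\tau_i,s_z)-\theta b_i\qquad\text{for all }z\in T_Q. \tag{9}$$

Now let $w\in W$ have $s_w\le\tau_{i+1}$ and $|x_w-x|\le Mb_{i+1}$. Choose $y\in\mathcal Y_i$ within distance $\theta b_i/2$ of $x_w$, and let $Q=Q(i,y)$. If $z\in T_Q$ and $s_z\ge\omega\tau_i$, then $2\xi r(\tau_i,s_z)\le\theta b_i/2$ by the choice of $\xi$. So (9) gives
$$|x_z-x_w|\le(1-\xi)r(\tau_i,s_z)\le a(s_w,s_z).$$
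The last step uses Lemma 1 and $(1+\xi)^{-\gamma}>1-\xi$. By (c) and (9), at most $2\theta D_i$ members of $T_Q$ have smaller level than $\omega\tau_i$. Thus $w\in U^{(i+1)}$, which completes the induction.

**The template.** Choose $i\le I$ with $\tau_{i-3}<s_v\le\tau_{i-2}$, which is possible because $3\xi\le\varepsilon$. Let $T=T_{Q(i,x)}$. By (8), (b), and (4), we have $|T|\ge(1+\varepsilon'/2)K$, so $T\in\mathcal T$. Since $2\gamma>1$,
$$a(s_v,s_z)\ge(1-o(1))(1+\xi)^{2\gamma}r(\tau_i,s_z)\ge(1+\xi)r(\tau_i,s_z).$$
By (9), all members of $T$ are therefore base neighbors of $v$.

By (8), an upper neighbor $z\notin T$ of $v$ lies outside $W$, or has $s_z<\omega\tau_i$, or has
$$(1-3\theta)r(\tau_i,s_z)<|x_z-x|\le(1+\xi)^3r(\tau_i,s_z).$$
Each case has expected count $O(\theta)d(s_v)$. As $d(s_v)\ge K\to\infty$, Chernoff's bound finishes the proof. ∎

### Statements of Section 3

*Proof of Lemma 1.* Since $s_v\ge1/(n\ln n)$ and $\gamma<1$, the definition of $R_v$ gives
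$$R_v=R+2\gamma\ln s_v\pm n^{-\Omega(1)}=\Omega(\ln n).$$
By the hyperbolic law of cosines, $u$ and $v$ are base neighbors if and only if
$$\sin^2(\pi|x_u-x_v|)\le\frac{\cosh R-\cosh(R_u-R_v)}{2\sinh R_u\sinh R_v}.$$
As $R-|R_u-R_v|\ge\min\{R_u,R_v\}$, the right side equals $(1\pm n^{-\Omega(1)})e^{R-R_u-R_v}$. Hence
$$a=\tfrac1\pi\arcsin\min\{1,(1\pm n^{-\Omega(1)})\pi r\}.$$
The claims follow from $y\le\arcsin y\le\min\{\pi y/2,\ y+y^3\}$ on $[0,1]$. ∎

*Proof of Lemma 2.* By (1), the expected number of base edges with an endpoint of level below $n^{-0.1}$ is $n^{1-\Omega(1)}$, which is negligible. By Lemma 1, the other edges in question have expected number
$$(1+o(1))n^2\int_0^\sigma\!\!\int_0^\sigma r(s,t)\,ds\,dt=(1+o(1))\frac{kn}2\sigma^{2-2\gamma}.$$
Only pairs sharing a vertex are dependent, so (1) bounds the variance by $n^{1.2+o(1)}$. Apply Chebyshev's inequality. ∎

*Proof of Theorem 1.* There are constantly many folds, so it suffices to bound the time and the errors for each of them.

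**Running time.** Computing $U_1$ takes time $O(n^2)$. There are $n^{1+o(1)}$ trials. Each takes time $n^{1+o(1)}$, since $|U_j|\le\sqrt n$ and $|S_j|\le2\ell$ for $1\le j\le J$. A trial has at most $N^{O(q(I+1))}=e^{O((\ln\ln n)^5)}=n^{o(1)}$ branches, each taking time $n^{1+o(1)}$. Thus $|\mathcal T|\le n^{1+o(1)}$. Templates have size at most $N$, so matching takes time $n^{2+o(1)}$.

**False edges.** Call a vertex a *hub* if its level is below $n^{-\theta^2/2}$. Call $v\in F$ *misled* if it has a hub as a base neighbor, or if some template $T\subseteq\Gamma(v)$ contains more than $\theta^2K$ vertices that are not base neighbors of $v$. By (1), the first event has probability $n^{-\Omega(1)}$.

For the second event, condition on the random choices of the algorithm, on $G-F$, and on all coordinates outside $F$. This fixes $\mathcal T$, but reveals neither the coordinates of $v$ nor its overlay edges. A fixed template $T$ can mislead a vertex $v$ without hub neighbors in two ways.

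- $T$ contains no base neighbor of $v$, yet $T\subseteq\Gamma(v)$. This has probability at most $p^{|T|}\le n^{-1-\varepsilon'/2}$.
- $T$ contains a base neighbor of $v$ that is not a hub, and more than $\theta^2K$ required overlay edges are all present. By (1), this has probability at most $O(Nkn^{\theta^2/2-1})\,p^{\theta^2K}=n^{-1-\theta^2/2+o(1)}$.

Summing over $\mathcal T$ and applying Markov's inequality, w.h.p. only $n^{1-\Omega(1)}$ vertices are misled. Each of them adds at most $N$ pairs to $\hat E$.

If $v$ is not misled, every accepted template adds at least $\theta K$ vertices to $\hat\Gamma(v)$, of which at most $\theta^2K$ are false. So at most a $\theta$-fraction of $\hat\Gamma(v)$ is false. Every pair is added at most twice, and therefore
$$|\hat E\setminus E_b|\le2\theta|\hat E|+o(m^*). \tag{10}$$

**Missed edges.** Charge each edge of $E^*$ to its endpoint $v$ of larger level. By Lemma 2, w.h.p. only $O(\varepsilon)m^*$ edges are charged to vertices outside the range of levels in Lemma 5. Consider the vertices within this range. They have polylogarithmic base degree, so the misled ones carry $o(m^*)$ edges.

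The number of upper neighbors of $v$ has second moment $O(d(s_v)^2)$. By Cauchy–Schwarz, its expectation restricted to the failure event of Lemma 5 is $o(d(s_v))$. Since $n\int_0^{s^*}d(s)\,ds=m^*$, the vertices for which Lemma 5 fails carry $o(m^*)$ edges w.h.p.

For every remaining $v$, the size of $\hat\Gamma(v)$ is at most twice the base degree of $v$, so this set is not discarded. It misses fewer than $\theta K\le\theta d(s_v)$ members of the template from Lemma 5. Thus $v$ loses $O(\theta)d(s_v)$ edges. The sum of $d(s_v)$ over the vertices in the range is a sum of independent, polylogarithmically bounded terms, and is at most $(1+o(1))m^*$ w.h.p.

Altogether, $|E^*\setminus\hat E|\le O(\varepsilon)m^*$. In particular $|\hat E|=\Omega(m^*)$, and (10) gives the bound on false edges. ∎

*Proof of Theorem 2.* Fix a small $\zeta>0$ and let $\sigma=\min\{1,(1+\zeta)s^*\}$. Call a vertex *light* if its level exceeds $\sigma$. Let $X$ and $Y$ be the sets of edges in $E_b$ and $E$, respectively, that have a light endpoint.

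By Lemma 2, w.h.p. $E_b\setminus(E^*\cup X)$ has $O(\zeta)m^*$ edges. Its intersection with $\hat E$ thus has size at most $\sqrt{O(\zeta)m^*|\hat E|}$. It remains to bound $|\hat E\cap X|$. We may assume $\sigma<1$, so that $d(s^*)=K$ and $m^*=\Theta(n\sigma K)$.

**Reduction to an overlap.** Reveal which vertices are not light, together with their coordinates. All priors and posteriors below are conditional on this information. Given it, the edges of $G$ without a light endpoint are independent of $(X,Y)$.

Let $\pi_e$ be the posterior probability that $e\in X$, given $Y$. Let $X'$ be an independent sample from the posterior. By Cauchy–Schwarz, the conditional expectation of $|\hat E\cap X|$ is at most $(|\hat E|\sum_e\pi_e^2)^{1/2}$. Moreover, $\mathbb E\sum_e\pi_e^2=\mathbb E|X\cap X'|$. By Markov's inequality, it suffices to prove
$$\mathbb E|X\cap X'|=o(m^*). \tag{11}$$

**From the posterior to the prior.** Define $t>0$ by $(1+\zeta)^{1-2\gamma}=1-3t$. Let $X''$ be an independent sample from the prior, obtained by redrawing the coordinates of the light vertices with levels in $(\sigma,1]$. Relative to pure noise, the likelihood of $Y$ given $X''$ is
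$$L(Y\mid X'')=p^{-|X''|}\,\mathbf 1[X''\subseteq Y].$$
Put $L(Y)=\mathbb E_{X''}L(Y\mid X'')$. Jensen's inequality and Bayes' rule give
$$t\ln(1/p)\,\mathbb E\big[|X\cap X'|\ \big|\ X,Y\big]\le\ln\mathbb E_{X''}\big[L(Y\mid X'')\,p^{-t|X\cap X''|}\big]-\ln L(Y).$$
The expectation of $\ln L(Y)$ is a Kullback–Leibler divergence and hence nonnegative. Also, $\mathbb E[L(Y\mid X'')\mid X,X'']=p^{-|X\cap X''|}$. Applying Jensen's inequality to $Y$ given $X$ yields
$$t\ln(1/p)\,\mathbb E|X\cap X'|\le\mathbb E\ln\mathbb E_{X''}\,p^{-(1+t)|X\cap X''|}. \tag{12}$$

**The exponential moment.** Fix the true coordinates. For each light $v$, let $A_v$ be a largest possible set of at most $(1-t)K$ upper neighbors of $v$ with level at least $n^{-t^2/2}$. Let $\Xi$ count the edges of $X$ that are not of the form $\{v,z\}$ with $z\in A_v$. Let $\chi_v$ indicate that $X''$ joins $v$ to $A_v$. Then
$$|X\cap X''|\le\Xi+(1-t)K\sum_v\chi_v .$$
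Expose the redrawn coordinates in increasing order of the true levels. When $v$ is reached, all members of $A_v$ have been placed, at levels at least $n^{-t^2/2}$. The conditional probability of $\chi_v=1$ is thus at most $4K\,r(\sigma,n^{-t^2/2})\le n^{-1+t^2/2+o(1)}$. Since $p^{-(1+t)(1-t)K}=n^{1-t^2}$,
$$\mathbb E_{X''}\,p^{-(1+t)|X\cap X''|}\le p^{-(1+t)\Xi}\big(1+n^{-t^2/2+o(1)}\big)^n .$$
With (12), this gives $\mathbb E|X\cap X'|\le O(\mathbb E\,\Xi)+n^{1-\Omega(1)}$.

**The excess edges.** By (1), edges with an endpoint of level below $n^{-t^2/2}$ contribute $n^{1-\Omega(1)}$ to $\mathbb E\,\Xi$. A light vertex of level $s$ has a binomial number $B_s$ of upper neighbors, with mean at most $(1-2t)K(\sigma/s)^{2\gamma-1}$. Put
$$y=\frac{1-2t}{1-t}\Big(\frac\sigma s\Big)^{2\gamma-1}.$$
As $y$ is bounded away from $1$, there is a constant $c>0$ such that Chernoff's bound gives
$$\Pr[B_s\ge j]\le(ye^{1-y})^j\le y^{cj}\qquad\text{for all }j>(1-t)K .$$
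The sum over these $j$ bounds the expected number of upper neighbors beyond the size limit of $A_v$. Since $K\to\infty$, this sum is $o((\sigma/s)^2)$, uniformly in $s>\sigma$. Integrating against $n\,ds$ gives $o(n\sigma)=o(m^*)$. This proves (11). ∎

*Proof of Theorem 3.* We follow the recursion of [11, 16] and derive it for completeness. For a set $B$ of pairs, write $B+e=B\cup\{e\}$, and let $\operatorname{rk}B$ be the number of edges in a spanning forest of $B$.

By (1), whatever the coordinates of a vertex, another vertex is its base neighbor with probability at most $\nu=n^{\gamma-1+o(1)}$. As $\gamma<1/2$, we have $n\nu^2=n^{-\Omega(1)}$. Exposing vertices along a spanning forest gives
$$\Pr[B\subseteq E_b]\le\nu^{\operatorname{rk}B},\qquad\Pr[B+e\subseteq E_b]\le\mu\,\nu^{\operatorname{rk}(B+e)-1}. \tag{13}$$

**A bound on the correlation.** For $|A|\le D$, let $\pi(A)=\Pr[A\cap E_b=\emptyset]\ge1/2$. Define $w$ by Möbius inversion from
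$$\Pr[e\in E_b\mid A\cap E_b=\emptyset]=\sum_{B\subseteq A}w(B).$$
Write $\Phi=\sum_{|A|\le D}\Phi_A\mathbf 1[A\cap E=\emptyset]$, and put $c_B=\sum_{A\supseteq B}\Phi_A\pi(A)(1-p)^{|A|}$. Then
$$\mathbb E\big[\Phi\,\mathbf 1[e\in E_b]\big]=\sum_Bc_Bw(B),\qquad\mathbb E[\Phi\mid E_o]=\sum_Bc_B\prod_{e'\in B}\frac{p-\mathbf 1[e'\in E_o]}{1-p}.$$
The products on the right are orthogonal, so Jensen's inequality gives $\mathbb E\Phi^2\ge\sum_Bc_B^2(p/(1-p))^{|B|}$. By Cauchy–Schwarz,
$$\mathbb E\big[\Phi\,\mathbf 1[e\in E_b]\big]^2\le S\cdot\mathbb E\Phi^2,\qquad\text{where }S=\sum_{|B|\le D}\Big(\frac{1-p}p\Big)^{|B|}w(B)^2 .$$
The mean squared error is therefore at least $\mu-S$. We show that $S=O(\mu^2)$.

**The coefficients.** Vertex-disjoint sets of pairs are independent in the base graph, so $w(B)=0$ unless $B+e$ is connected. Multiplying the definition of $w$ by $\pi(A)$ and taking the alternating sum over $A\subseteq B$ gives
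$$\Pr[B+e\subseteq E_b]=\sum_{B'\subseteq B}(-1)^{|B'|}w(B')\Pr[B\setminus E_b=B'].$$
The probability in the term $B'=B$ is $\pi(B)\ge1/2$. By (13),
$$|w(B)|\le2\mu\,\nu^{\operatorname{rk}(B+e)-1}+2\sum_{B'\subsetneq B}|w(B')|\,\nu^{\operatorname{rk}(B\setminus B')}.$$
Rank is subadditive, and $2+4((8D+1)^j-(8D)^j)\le2(8D)^j$ for $0\le j\le D$. Induction on $|B|$ thus yields
$$|w(B)|\le2(8D)^{|B|}\mu\,\nu^{\operatorname{rk}(B+e)-1}.$$

**Summation.** The sets $B\subseteq\{e\}$ contribute $O(\mu^2)$ to $S$. Otherwise, suppose that $B+e$ is connected on $j+2$ vertices, where $1\le j\le D$. Then $|B|\le\min\{D,(j+2)^2\}\le3j\sqrt D$, and there are at most $n^je^{O(j\sqrt D\ln(2D))}$ such sets. Hence
$$S\le O(\mu^2)\Big(1+\sum_{j\ge1}\big(n\nu^2e^{O(\sqrt D\ln(2D))}\big)^j\Big)=O(\mu^2),$$
because $\sqrt D\ln(2D)=o(\ln n)$. ∎
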